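# Local approximation schemes for max-min linear programs: a dichotomy for subgraph-closed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the subgraph-closed classes of networks on which max-min LPs have a local (constant-time distributed) approximation scheme. A scheme exists if and only if, for every $m$, the class omits some complete binary tree whose edges are replaced by paths of length exactly $m$. Otherwise every sufficiently small fixed error takes $\Theta(\log n)$ rounds, with $n$ known. The same criterion decides whether low-diameter decompositions can be sampled in constant time. Degrees and coefficients are unrestricted; nodes have identifiers and unlimited computational power. For rows of bounded size and fixed error, the running time is at most linear in the height of the omitted trees, and this is optimal.

## 1. Introduction

A *max-min linear program* is given by nonnegative matrices $A$ and $C$, with rows $\mathbf a_i$ ($i\in I$) and $\mathbf c_k$ ($k\in K$). It asks us to
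$$
\text{maximise } \min_{k\in K}\mathbf c_k\mathbf x \quad\text{subject to}\quad A\mathbf x\le \mathbf 1,\ \ \mathbf x\ge \mathbf 0 .
$$
Its *network* has a node for each variable (an *agent*), each row of $A$ (a *constraint*) and each row of $C$ (an *objective*). The edges are the positive coefficients. In a *local algorithm*, each agent sets its variable after inspecting a neighbourhood of constant radius. A *local approximation scheme* provides such an algorithm with ratio $1+\epsilon$ for every $\epsilon>0$.

We ask which networks admit such a scheme.

### 1.1. Prior work

Let $\Delta_I$ and $\Delta_K$ bound the number of positive entries in a row of $A$ and of $C$. On unrestricted networks, the best ratio is known.

**Theorem 1** (Floréen et al. [8, 9]). *For $\Delta_I,\Delta_K\ge2$, a local algorithm achieves the ratio $\alpha$ if and only if $\alpha>\Delta_I(1-1/\Delta_K)$.*

On bounded-degree networks whose balls grow slowly, averaging the optima of local subproblems gives ratios close to one [10]. Subdivided graphs of large girth give a lower bound in terms of the growth rate [8]. On all networks, the standard route to ratio $1+\epsilon$ uses low-diameter decompositions [14, 16, 17] and takes $O(\log n)$ rounds.

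For bounded degrees, the *existence* of good decompositions of constant diameter is equivalent to Property A of coarse geometry [6, 19], and [7] studies a Borel version. Existence does not imply local computability: trees have such decompositions, yet the lower bound of Theorem 1 holds on trees. Excluded forest minors appear in the distributed complexity of bounded-degree graphs in [4, 21], and [21] derives decompositions from their local absence.

Two structural results are close to ours. Benjamini and Schramm [2] find an expanding tree in every infinite graph with positive Cheeger constant. Furstenberg and Weiss [11] find evenly subdivided binary trees in trees of exponential growth, with an edge length that may depend on the height. We need a single edge length for all heights, which neither hypothesis guarantees (§7.3).

### 1.2. Contribution

Let $T(h,m)$ be the complete binary tree with $2^h$ leaves, with every edge replaced by a path of exactly $m$ edges.

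In a *clustering*, every node randomly selects a nearby leader. The clustering is *$\epsilon$-separating* if the ends of each edge select different leaders with probability at most $\epsilon$. It is *$(r,\epsilon)$-padded* if each ball of radius $r$ selects a single leader with probability at least $1-\epsilon$. The *horizon* of an algorithm is the radius that it inspects; §1.3 gives the model.

**Theorem 2.** *For a subgraph-closed class $\mathcal C$ of finite graphs, the following are equivalent.*

- (a) *For every $m\ge1$ there is an $h$ with $T(h,m)\notin\mathcal C$.*
- (b) *The max-min LPs with networks in $\mathcal C$ have a deterministic local approximation scheme.*
- (c) *For every $\epsilon>0$, there is an $\epsilon$-separating clustering of constant horizon on $\mathcal C$.*
- (d) *For all $r\ge1$ and $\epsilon>0$, there is an $(r,\epsilon)$-padded clustering of constant horizon on $\mathcal C$.*

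*If these conditions fail, then for every sufficiently small fixed $\epsilon$ and every fixed $r\ge 1$, each of the three tasks has optimal horizon $\Theta(\log n)$ on the members of $\mathcal C$ with at most $n$ nodes, where $n$ is given to the nodes.*

No degree is assumed to be bounded, not even $\Delta_I$ or $\Delta_K$. The equal path lengths in (a) are essential. A class can satisfy (a) although it contains every binary tree with edges stretched to length one or two (§7.3).

The proof also shows that the $\log n$ in the general bound can be replaced by the height of a tree.

**Theorem 3.** *There is an absolute constant $C_0$ such that the following hold for $0<\epsilon\le1/2$ and $h\ge1$.*

- (i) *On graphs that contain no $T(h,m)$ with $m\le\epsilon^{-C_0}$, there is an $\epsilon$-separating clustering with horizon at most $\epsilon^{-C_0}h$.*
- (ii) *Let $L=C_0\epsilon^{-2}\ln(1/\epsilon)$. On graphs that contain no subdivision of $T(h,1)$ with paths of at most $L$ edges, horizon $Lh$ suffices.*

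*With $\epsilon/(4\Delta)$ in place of $\epsilon$, the same hypotheses and horizons give deterministic $(1+\epsilon)$-approximations of max-min LPs with $\Delta_I,\Delta_K\le\Delta$.*

**Theorem 4.** *Some subgraph of $T(h,m)$ carries a max-min LP with $0/1$ coefficients, $\Delta_I=3$ and $\Delta_K=2$, on which the ratio $1+1/(3m)$ requires horizon at least $4m(\lfloor h/8\rfloor-2)$. Here $h\ge24$. The bound also holds for randomised algorithms that output feasible solutions and attain the ratio in expectation.*

Thus the linear dependence on $h$ is optimal. For LPs with unbounded rows we obtain a constant horizon, but we do not prove that it is linear in $h$.

### 1.3. Definitions

Write $B(v,r)$ for the set of nodes within distance $r$ of $v$. Nodes have distinct identifiers, assigned by an adversary. Each node knows its type and its neighbours, and each agent knows its coefficients. We assume that every agent has a constraint and every objective has an agent. The optimum is $\omega^*$.

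An algorithm has *horizon* $D$ if the output of $v$ is a function of the information held in $B(v,D)$, including any private random numbers. In a clustering with horizon $D$, the output of $v$ is a leader $\lambda(v)\in B(v,D)$.

As usual in this model, the function is arbitrary. Ours is obtained by minimax and compactness arguments. If an upper bound on the number of nodes is known, it can be found by solving a finite LP.

### 1.4. Overview of the proof

In §2 we turn clusterings into LP solutions. The main task is then to construct a clustering.

In §3 we form the graph of all possible local views, following Linial [15]. By duality, an obstruction to clustering is a weighting of this graph under which a random walk is exponentially unlikely to return to the identifier where it began.

In §4 we let the walk branch. After discarding collisions, we obtain a random forest that branches frequently and whose large balls occur in actual networks. The walk is reversible, so the forest has no preferred direction.

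In §5 we use this symmetry to find an evenly subdivided binary tree in the forest, contrary to the hypothesis. We assemble the algorithm in §6 and prove the lower bound in §7.

## 2. From clusterings to linear programs

We average local optima, as in [10, 14].

**Lemma 5.** *A clustering with horizon $D$ gives a deterministic algorithm for max-min LPs on the same networks, with horizon $2D+1$. Its ratio is*

- (i) *$(1+\Delta_I\epsilon)/(1-\Delta_K\epsilon)$, if the clustering is $\epsilon$-separating and $\Delta_K\epsilon<1$;*
- (ii) *$1/(1-\epsilon)$, if the clustering is $(2,\epsilon)$-padded and $\epsilon<1$.*

*Proof.* For a node $z$, consider the feasible vectors supported on $B(z,D+1)$. Among those that maximise the least objective in $B(z,D)$, let $\mathbf x^z$ have minimum Euclidean norm. If $B(z,D)$ has no objective, put $\mathbf x^z=\mathbf 0$. Restricting a global optimum shows that $\mathbf c_k\mathbf x^z\ge\omega^*$ for every objective $k\in B(z,D)$.

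(i) Put $y_v=x_v^{\lambda(v)}$. In a constraint $i$, the agents with leader $\lambda(i)$ contribute at most $1$ together, and each other agent contributes at most $1$. Hence $\mathbb E\,\mathbf a_i\mathbf y\le1+\Delta_I\epsilon$. An objective receives at least $\omega^*$ when all its agents share its leader, so $\mathbb E\,\mathbf c_k\mathbf y\ge(1-\Delta_K\epsilon)\omega^*$. Output $\mathbb E\,\mathbf y/(1+\Delta_I\epsilon)$.

(ii) Put $y_v=x_v^{\lambda(v)}$ if every constraint of $v$ has leader $\lambda(v)$, and $y_v=0$ otherwise. Then $\mathbf y$ is always feasible. Moreover, $\mathbf c_k\mathbf y\ge\omega^*$ whenever $B(k,2)$ has a single leader. Output $\mathbb E\,\mathbf y$.

In both cases $\mathbb E\,y_v$ is determined by $B(v,2D+1)$. ∎

## 3. Views and weights

Fix $\epsilon$ and $h$ as in Theorem 3, and set
$$
\phi=\frac\epsilon4,\qquad \gamma=\frac{\phi^2}4,\qquad s=\Bigl\lceil\frac4\gamma\ln\frac{4000}{\gamma^2}\Bigr\rceil,\qquad \ell=11s .
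$$
Let $M=O(\ell^{26})$ be the integer in Lemma 12; it depends only on $\ell$. We treat both parts of Theorem 3 together.

- In case (i), a graph is *admissible* if it contains no $T(h,m)$ with $m\le M$. Put $\rho=hM$.
- In case (ii), a graph is *admissible* if it contains no subdivision of $T(h,1)$ with paths of at most $\ell$ edges. Put $\rho=h$.

Let $R=3s(\rho+1)$. Fix also an integer $N$, and consider all admissible graphs $G$ whose nodes are taken from $\{1,\dots,N\}$.

The *view* of $v$ in $G$ is the induced graph $G[B(v,R)]$, with $v$ marked as its *centre*. Let $H$ be the finite graph of all these views. Two views are adjacent in $H$ if they belong to adjacent nodes of one admissible graph. A *lazy* walk is one that may stay in place.

**Lemma 6.** *Let $\sigma_0,\dots,\sigma_j$ be a lazy walk in $H$ with $j\le R$, and let $\sigma_0$ be a view in $G$. Then the centres $v_0,\dots,v_j$ form a lazy walk in $G$.*

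*Proof.* We show by induction that $\sigma_i$ and $G$ have the same induced ball of radius $R-i$ around $v_i$. A stationary step preserves this. Otherwise $\sigma_i$ and $\sigma_{i+1}$ are views of adjacent nodes in some $G'$. The graphs $G$ and $G'$ agree on the ball of radius $R-i\ge1$ around $v_i$. This ball contains the edge $v_iv_{i+1}$ and determines the ball of radius $R-i-1$ around $v_{i+1}$. ∎

Let $H_z$ be the set of views that contain the node $z$. A set of views is *bounded* if it lies in some $H_z$.

Given weights $w\ge0$ on the edges of $H$, let $\deg(\sigma)$ be the weighted degree of $\sigma$. For a set $S$ of views, let $\operatorname{vol}(S)=\sum_{\sigma\in S}\deg(\sigma)$, and let $w(\partial S)$ be the weight of the edges leaving $S$.

**Proposition 7.** *For every nonzero $w\ge0$, some bounded set $S$ satisfies $w(\partial S)<\phi\operatorname{vol}(S)$.*

Until the end of §5, we assume that $w$ is a counterexample. Discard the views of degree zero. Let $W$ be the Markov chain that stays put with probability $1/2$ and otherwise follows an edge chosen in proportion to its weight. It is reversible, with stationary distribution $\pi$ proportional to $\deg$.

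**Lemma 8.** *In the stationary chain, two views that are $j\le2R$ steps apart have the same centre with probability at most $e^{-\gamma j}$.*

*Proof.* We begin with the usual Cheeger argument. Let $f$ be a real function supported on $H_z$. Apply the assumption to the level sets of $f^2$, and then use Cauchy–Schwarz:
$$
\phi\sum_\sigma \deg(\sigma)f(\sigma)^2\le\sum_{\sigma\tau}w_{\sigma\tau}\bigl|f(\sigma)^2-f(\tau)^2\bigr|
\le\Bigl(\sum_{\sigma\tau}w_{\sigma\tau}(f(\sigma)-f(\tau))^2\Bigr)^{1/2}\Bigl(2\sum_\sigma \deg(\sigma)f(\sigma)^2\Bigr)^{1/2}.
$$
Thus $\langle f,(1-W)f\rangle_\pi\ge\gamma\|f\|_\pi^2$. Since $W$ is positive semidefinite, its compression $W_z$ to $H_z$ has norm at most $1-\gamma$.

Let $\chi_z$ be the indicator of the views with centre $z$. A walk of at most $2R$ steps between two such views stays in $H_z$: apply Lemma 6 from any view on the walk to the nearer end. The probability in question is therefore
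$$
\sum_z\langle \chi_z,W_z^j\chi_z\rangle_\pi\le(1-\gamma)^j\sum_z\|\chi_z\|_\pi^2=(1-\gamma)^j. \qquad ∎
$$

## 4. Growing a forest

### 4.1. A branching walk

Let $\mathbb T$ be the infinite $5$-regular tree with every edge replaced by a path of $3s$ edges. We call its vertices *sites*, its sites of degree five *forks*, and the inserted paths *segments*.

We run $W$ as a Markov chain indexed by $\mathbb T$ [1]. That is, we draw the view at one site from $\pi$ and make independent transitions along the edges leading away from it. By reversibility, the law does not depend on the initial site. It is therefore invariant under the automorphisms of $\mathbb T$, and along every path we see the stationary chain.

The *label* of a site is the centre of its view. A segment is *bad* if one of its sites $x$ has the same label as some site $y$ with $s\le\operatorname{dist}(x,y)\le2R$. Otherwise it is *good*.

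In successive rounds, delete every fork that has at most two good segments leading to undeleted forks. The *core* consists of the forks that are never deleted and the good segments between them. Every core fork has at least three core segments.

**Lemma 9.** *A given fork belongs to the core with positive probability.*

*Proof.* At most $20\cdot4^{j/(3s)}\le20e^{\gamma j/2}$ sites lie at distance $j$ from a given site. By Lemma 8, a segment is bad with probability at most
$$
(3s+1)\sum_{j\ge s}20e^{-\gamma j/2}\le\frac{320s}{\gamma}e^{-\gamma s/2}\le\frac{640}{\gamma^2}e^{-\gamma s/4}<\frac15 .
$$

We now count as in Häggström [12]. Suppose that almost surely every fork is deleted. Charge each good segment to the end that is deleted first, or to both ends in case of a tie. Each fork is charged at most twice. But an automorphism exchanges the ends of any segment, so the expected charge of a fork exceeds $5\cdot\frac45\cdot\frac12=2$. This is a contradiction. ∎

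### 4.2. Removing the short loops

For a core fork $u$, let $A_u$ consist of the first $s$ edges of each core segment at $u$. For a core segment $e$, let $A_e$ consist of its middle $s$ edges. We call these subtrees *pieces*. Distinct pieces are at distance at least $s$, except for $A_u$ and $A_e$ when $u$ is an end of $e$.

The *image* of a piece is the connected graph on its labels in which distinct labels of adjacent sites are joined.

For a core segment $e=uu'$, the images of $A_u$ and $A_{u'}$ are disjoint, and the image of $A_e$ meets both. Choose in the image of $A_e$ a path $Q_e$ with one end in each of them and no other vertex in either. The paths $Q_e$ at a given fork $u$ are pairwise disjoint. Let $S_u$ be a minimal subtree of the image of $A_u$ that contains their ends.

In both choices, take the lexicographically first edge set, so that the construction commutes with the automorphisms of $\mathbb T$. Form a forest $F$ from disjoint copies of all $S_u$ and $Q_e$ by identifying the ends of each $Q_e$ with the corresponding vertices of $S_u$ and $S_{u'}$.

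A *junction* of $F$ is a vertex of degree at least three. A *thread* is a maximal path with no junction in its interior.

**Lemma 10.** *Almost surely the following hold.*

1. *$F$ has no vertex of degree below two. Every thread has at most $\ell$ edges and uses edges of at most one $Q_e$.*
2. *For every core fork $u$, the part of $F$ coming from the forks and segments within $\rho$ core segments of $u$ is isomorphic to a subgraph of an admissible graph.*

*Proof.* Every leaf of $S_u$ is an end of some $Q_e$, which gives the degree bound. A path that crosses $S_u$ from $Q_e$ to $Q_{e'}$ passes a junction, namely the vertex where the route to a third path $Q_{e''}$ leaves it. Hence a thread lies in some $S_u\cup Q_e\cup S_{u'}$, which has at most $5s+s+5s=\ell$ edges.

For the second claim, let the view at $u$ be a view in the admissible graph $G$. All the pieces concerned lie within distance $R$ of $u$. By Lemma 6, their images are subgraphs of $G$.

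Their sites lie on good segments and are pairwise within distance $2R$. So pieces at distance at least $s$ have disjoint images. For an incident pair $A_{u'}$, $A_e$, the path $Q_e$ meets the image of $A_{u'}$ only in the identified end. The labels therefore embed this part of $F$ in $G$. ∎

This proves Proposition 7 in case (ii). Start at a junction and follow two new threads from every junction reached, for $h$ generations. The resulting tree lies in an admissible graph, which is a contradiction.

## 5. Equalising the lengths

### 5.1. Operators on the forest

A *dart* is an edge of $F$ with a direction, and $\bar d$ is the reverse of $d$. We consider functions on darts that depend measurably on the branching walk and commute with the automorphisms of $\mathbb T$. We call them *equivariant*.

Let a fork $u$ own the darts of $S_u$, and half of each dart of its incident paths $Q_e$. For an equivariant $f$, let $\operatorname{av}(f)$ be the expected sum of $f$ over the darts owned by a fixed fork, weighted by these shares. Rescale so that $\operatorname{av}(1)=1$; Lemma 9 allows this.

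Any two forks are exchanged by an automorphism. Summing over pairs of owners therefore gives the mass-transport identity
$$
\operatorname{av}\Bigl(\sum_{d'}g(\cdot,d')\Bigr)=\operatorname{av}\Bigl(\sum_{d'}g(d',\cdot)\Bigr)\tag{1}
$$
for every equivariant $g\ge0$ on pairs of darts.

We work in the Hilbert space of equivariant functions with $\|f\|^2=\operatorname{av}(|f|^2)<\infty$, and define four operators.

- $(Jf)(d)=f(\bar d)$.
- $(Pf)(d)$ is the mean of $f$ over the darts other than $\bar d$ that leave the head of $d$. This is the non-backtracking walk.
- $(Uf)(d)=f(\bar d)$ if the head of $d$ is a junction, and $(Uf)(d)=(Pf)(d)$ otherwise. This motion bounces back and forth along a thread.
- If the tail of $d$ is a junction, $(\Pi f)(d)$ is $f(d)$ minus the mean of $f$ over the darts with that tail. Otherwise $(\Pi f)(d)=0$.

By (1), $J$ and $U$ are unitary, $\Pi$ is an orthogonal projection, and $P^*=JPJ$. On threads of length $j$ we have $U^{2j}=1$.

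Direct substitution gives $P=U(1-\kappa\Pi)$, where $\kappa=\delta/(\delta-1)\in(1,3/2]$ on the darts leaving a junction of degree $\delta$. Since $2\kappa-\kappa^2\ge3/4$,
$$
\|Pf\|^2\le\|f\|^2-\tfrac34\|\Pi f\|^2,\qquad \|Pf-Uf\|\le\tfrac32\|\Pi f\|. \tag{2}
$$

The next lemma says that a long walk nearly forgets the direction in which it left a junction.

**Lemma 11.** *There is an integer $t_0=O(\ell^{26})$, depending only on $\ell$, such that $\|\Pi P^t\|\le1/(20\ell^2)$ for all $t\ge t_0$.*

*Proof.* This follows from (2) and the periodicity of $U$; the details are in Appendix A. ∎

### 5.2. An evenly subdivided tree

**Lemma 12.** *Let $M=t_0+\ell$. For some $m\le M$, with positive probability, $F$ contains an infinite binary tree, rooted at a junction, in which every edge is replaced by a path of exactly $m$ edges.*

*Proof.* For real $f$ and $g$, put $\beta_m(f,g)=\langle f,P^{m-1}Jg\rangle$. This form is symmetric because $P^*=JPJ$. It is a weighted count of the paths with $m$ edges, where $f$ and $g$ are evaluated on the two end darts, both directed into the path.

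Let $b$ be the indicator of the darts leaving junctions. Each thread has two such darts among at most $2\ell$, so $\operatorname{av}(b)\ge1/\ell$ by (1). A non-backtracking walk reaches a junction at least once in any $\ell$ consecutive steps. Hence
$$
\sum_{m=t_0+1}^{t_0+\ell}\beta_m(b,b)\ge1/\ell .
$$
Fix $m$ in this range with $\beta_m(b,b)\ge1/\ell^2$.

Let $X_0$ be the set of junctions. Let $X_{j+1}$ consist of those $x\in X_j$ from which at least three darts begin a path of length $m$ ending in $X_j$. As $F$ is locally finite, every vertex of $\bigcap_jX_j$ has three such darts towards $\bigcap_jX_j$. If the intersection is nonempty, we can therefore grow the required tree, continuing at each vertex in two directions other than the direction of arrival.

Suppose instead that the intersection is almost surely empty. For a junction $x$, let $j(x)$ be the last index with $x\in X_{j(x)}$. Call a dart leaving $x$ *dead* if it begins no path of length $m$ ending in $X_{j(x)}$. Let $f$ be the indicator of the dead darts.

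If a path of length $m$ between $x$ and $x'$ had both end darts dead, we would have $j(x')<j(x)$ and $j(x)<j(x')$. Thus $\beta_m(f,f)=0$.

On the other hand, at least $\delta-2\ge\delta/3$ darts are dead at a junction of degree $\delta$. So $g=f-\Pi f$ satisfies $g\ge b/3$, and $\beta_m(g,g)\ge1/(9\ell^2)$. Since $\|f\|,\|g\|\le1$, Lemma 11 gives
$$
\frac1{9\ell^2}\le|\beta_m(f,f)-\beta_m(g,g)|=|\beta_m(\Pi f,f+g)|\le2\|\Pi P^{m-1}\|\le\frac1{10\ell^2},
$$
a contradiction. ∎

The first $h$ levels of this tree form a copy of $T(h,m)$. It lies within distance $hm\le\rho$ of its root in $F$, and every $Q_e$ has at least one edge. By Lemma 10, an admissible graph contains $T(h,m)$. This contradiction completes the proof of Proposition 7.

## 6. Local clustering algorithm

### 6.1. Distributions on leaders

**Lemma 13.** *There is a rule that assigns to every node $v$ of every finite admissible graph a probability distribution $\mu_v$ on $B(v,R)$, determined by the view of $v$, such that $\|\mu_u-\mu_v\|_1\le\epsilon$ for every edge $uv$.*

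*Proof.* Fix $N$ and weights $w\ge0$ on $H$. Remove a set given by Proposition 7, and repeat with the weights on the remaining views. When no weight is left, remove singletons. Each edge contributes to the volume of at most one removed set, and contributes at most twice its weight. We have thus partitioned $H$ into bounded sets while cutting at most a $2\phi$ fraction of the weight.

By the minimax theorem, there is a random partition of $H$ into bounded sets that cuts *each* edge with probability at most $2\phi$. (For bounded-degree graphs, this duality is used in [6].) Name each part by a node $z$ such that the part lies in $H_z$. Let $\mu_\sigma$ be the law of the name of the part containing $\sigma$. It is supported on the nodes of $\sigma$, and $\|\mu_\sigma-\mu_\tau\|_1\le4\phi=\epsilon$ for adjacent views.

These conditions are convex and invariant under permutations of $\{1,\dots,N\}$. After averaging over the permutations, the rule commutes with isomorphisms of views.

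There are countably many isomorphism types of views, and each has a compact simplex of distributions. So the rules converge pointwise along a subsequence as $N\to\infty$. The limit satisfies the required inequalities on every finite admissible graph. ∎

*Proof of Theorem 3.* We round with exponential clocks [3]. Each node $z$ draws an independent exponential variable $E_z$ of mean one. The node $v$ selects the $z$ that minimises $E_z/\mu_v(z)$. The horizon is $R$.

For an edge $uv$, put $\delta=\|\mu_u-\mu_v\|_1/2$. Both ends select a given $z$ in their common support with probability
$$
\Bigl(\sum_{z'}\max\Bigl\{\frac{\mu_u(z')}{\mu_u(z)},\frac{\mu_v(z')}{\mu_v(z)}\Bigr\}\Bigr)^{-1}\ge\frac{\min\{\mu_u(z),\mu_v(z)\}}{1+\delta}.
$$
Summing over $z$, they agree with probability at least $(1-\delta)/(1+\delta)\ge1-\epsilon$.

The parameters of §3 give (i) and (ii) for a sufficiently large $C_0$. The claim about LPs follows from Lemma 5(i), since $(1+\epsilon/4)/(1-\epsilon/4)\le1+\epsilon$. ∎

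### 6.2. Padding without a degree bound

A ball may contain arbitrarily many edges, so a union bound does not give padding. Instead we let each node watch a bounded set of other nodes.

Given a linear order on the nodes, $u$ is *weakly $q$-reachable* from $v$ if some path from $v$ to $u$ with at most $q$ edges has $u$ as its least node. We use the following characterisation of bounded expansion.

**Theorem 14** (Dvořák [5], Zhu [20]; see [18]). *Let $\mathcal C$ be subgraph-closed. Suppose that for each $q$, the graphs that have a subdivision in $\mathcal C$ with paths of at most $q$ edges have bounded average degree. Then for each $q$ there is a constant $\omega_q$ such that every graph in $\mathcal C$ has an order in which at most $\omega_q$ nodes are weakly $q$-reachable from any node.*

**Lemma 15.** *In Theorem 2, condition (a) implies (c) and (d).*

*Proof.* Under (a), one value of $h$ serves any finite range of $m$. Hence Theorem 3(i) gives (c).

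Condition (a) also implies the hypothesis of Theorem 14. Suppose that a graph of average degree at least $q2^{h+2}$ has a subdivision in $\mathcal C$ with paths of at most $q$ edges. The edges with the most frequent path length $m$ contain a subgraph of minimum degree at least $2^{h+1}$. That subgraph contains $T(h,1)$, so $T(h,m)\in\mathcal C$. By (a), this bounds $h$ in terms of $q$.

Put $q=2r$, and take a $1/(2q)$-separating clustering $\lambda$ with constant horizon $D$. Each node $z$ fixes an order on $G[B(z,D+q)]$ as in Theorem 14, using the identifiers to choose one.

Let $Z(v)$ be the set of nodes that, with probability at least $1/(2q+2)$, are weakly $q$-reachable from $v$ in the order of $\lambda(v)$. This is a deterministic subset of $B(v,q)$, determined by a neighbourhood of constant radius. Its size is at most $(2q+2)\omega_q$.

If $\operatorname{dist}(u,v)\le q$, then $Z(u)\cap Z(v)\ne\emptyset$. To see this, fix a shortest path between them. With probability at least $1/2$, its ends have the same leader. The least node of the path in that leader's order is then weakly $q$-reachable from both ends. One of the at most $q+1$ nodes of the path plays this role with probability at least $1/(2q+2)$.

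Now sample a second clustering, which is $\epsilon'$-separating for $\epsilon'=\epsilon/(q(2q+2)\omega_q)$. Call $v$ *stable* if all of $Z(v)$ shares the leader of $v$ in this clustering. Each node is stable with probability at least $1-\epsilon$. Any two stable nodes within distance $2r$ have the same leader.

Every node within distance $r$ of a stable node adopts that node's leader, which is unambiguous. The other nodes keep their leaders. If $v$ is stable, then all of $B(v,r)$ now has one leader. ∎

## 7. Lower bound and conclusion

### 7.1. Proof of Theorem 4

The instance is a variant of the subdivision construction in [8].

Put $p=\lfloor h/8\rfloor$. By branching only at every fourth level, we find $T(2p,4m)$ in $T(h,m)$. Around a branch vertex on level $p$, this tree contains the radius-$p$ ball of the $3$-regular tree, with every edge replaced by a path of length $4m$. Call this subtree $Y$ and its centre $o$.

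A node of $Y$ is a constraint, an objective or an agent according as its distance from $o$ is $0$ modulo $4$, is $2$ modulo $4$, or is odd. All coefficients on edges are $1$. Give value $1$ to every agent whose child is a constraint, and $0$ to the other agents. This shows that $\omega^*\ge1$.

Assign the identifiers by a uniformly random permutation, and run an algorithm with horizon less than $4m(p-2)$. Let $o'$ be a branch vertex at distance $4m$ from $o$. The six agents adjacent to $o$ or $o'$ cannot see a leaf. Their inputs are identically distributed, so they have a common expected output $\xi$. The constraint $o$ gives $\xi\le1/3$.

The path from $o$ to $o'$ has $m$ objectives, whose sum is the sum of its $2m$ variables. Its $m-1$ interior constraints cover all these variables except the first and the last. The expected utility is therefore at most
$$
\frac{m-1+2\xi}{m}\le1-\frac1{3m}<\frac{\omega^*}{1+1/(3m)}. \qquad ∎
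$$

### 7.2. Completing the proof of Theorem 2

By Lemmas 15 and 5(ii), condition (a) implies (b), (c) and (d).

Suppose that (a) fails for some $m$, and let $\epsilon\le1/(20m)$. The tree $T(h,m)$ has at most $m2^{h+1}$ nodes, so Theorem 4 gives the lower bound $\Omega(\log n)$ for LPs. Since $(1+3\epsilon)/(1-2\epsilon)\le1+1/(3m)$, Lemma 5(i) transfers this bound to separating clusterings. It then holds for padded clusterings, which are separating. In particular, (b), (c) and (d) all fail.

The matching upper bound is the construction of Miller, Peng and Xu [17]. Each node $z$ draws an exponential variable $E_z$ of mean $4r/\epsilon$, and $v$ selects the $z$ that maximises $E_z-\operatorname{dist}(z,v)$. By memorylessness, the winner leads by more than $2r$ with probability at least $1-\epsilon/2$. In that case it wins throughout $B(v,r)$.

Capping the variables at $(4r/\epsilon)\ln(2n/\epsilon)$ changes the outcome with probability at most $\epsilon/2$. We obtain an $(r,\epsilon)$-padded clustering with horizon $O(\log n)$, and Lemma 5(ii) covers LPs. ∎

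### 7.3. Examples

*Minor-closed classes.* Every forest is a minor of a large binary tree. So a minor-closed class admits a local approximation scheme exactly when it omits some forest. Degrees need not be bounded.

*Subexponential growth.* The tree $T(h,m)$ has $2^h$ nodes within distance $hm$ of its root. Hence every subgraph-closed class whose balls of radius $r$ have $e^{o(r)}$ nodes satisfies (a).

*Uneven trees.* Let $\Lambda=\{\lfloor j\sqrt2\rfloor:j\ge0\}$. Consider the rooted tree in which a vertex has two children if its depth lies in $\Lambda$, and one child otherwise. This is the infinite binary tree with edges stretched to length one or two. It has exponential growth and positive Cheeger constant.

A depth $t$ lies in $\Lambda$ exactly when the fractional part of $-t/\sqrt2$ is less than $1/\sqrt2$. Every orbit of the irrational rotation by $-m/\sqrt2$ enters the complementary arc within a number of steps that depends only on $m$. So the progressions of difference $m$ in $\Lambda$ have bounded length.

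In a copy of $T(h,m)$, one of the two paths from the root starts downwards. Following it to a leaf gives such a progression with $h-1$ terms. The finite subgraphs of this tree therefore satisfy (a), and they admit a local approximation scheme. By contrast, binary trees with all edges of length one, or all of length two, require $\Omega(\log n)$ rounds on their subgraphs.

## Appendix A. Proof of Lemma 11

The argument is a quantitative one in the style of Katznelson and Tzafriri [13].

Let $\Sigma$ be the union of the $2j$-th roots of unity for $1\le j\le\ell$. It contains the spectrum of $U$, is closed under inversion, and has at most $2\ell^2$ elements. For $0<\eta\le1$, let $\Theta$ be the set of angles at angular distance at least $\eta$ from $\Sigma$. It consists of at most $2\ell^2$ arcs, and its complement has length at most $4\ell^2\eta$.

*A resolvent bound.* Let $z=re^{i\theta}$ with $0<r<1$ and $\theta\in\Theta$. Since $U$ is unitary,
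$$
\|(1-zU)x\|\ge\sin\eta\,\|x\|\ge\tfrac\eta2\|x\| .
$$
Let $\|x\|=1$, and suppose that $\delta=\|(1-zP)x\|\le1$. Then $\|Px\|\ge1-\delta$, so the first inequality of (2) gives $\|\Pi x\|^2\le8\delta/3$. The second inequality gives
$$
\tfrac\eta2\le\delta+\tfrac32\|\Pi x\|\le\delta+\sqrt{6\delta}\le\tfrac72\sqrt\delta .
$$
Thus $\delta\ge\eta^2/49$, and this also holds when $\delta>1$. The operator $1-zP$ is invertible because $r<1$, so $\|(1-zP)^{-1}\|\le49\eta^{-2}$.

*Extracting a coefficient.* Let $\|f\|=1$, and put
$$
\Phi(z)=\Pi(1-zP)^{-1}f=\sum_{t\ge0}z^t\,\Pi P^tf .
$$
Telescoping (2) gives $\sum_t\|\Pi P^tf\|^2\le4/3$. By Parseval's identity, the mean of $\|\Phi\|^2$ on the circle $|z|=r$ is at most $4/3$. For $\theta\in\Theta$, the resolvent bound gives $\|\Phi\|=O(\eta^{-2})$ and $\|\Phi'\|=O(\eta^{-4})$.

Now write
$$
r^t\,\Pi P^tf=\frac1{2\pi}\int_0^{2\pi}\Phi(re^{i\theta})\,e^{-it\theta}\,d\theta .
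$$
By Cauchy–Schwarz, the complement of $\Theta$ contributes at most
$$
\Bigl(\frac{4\ell^2\eta}{2\pi}\cdot\frac43\Bigr)^{1/2}\le\ell\sqrt\eta .
$$
On each arc of $\Theta$, integrate by parts once. Letting $r\to1$, we obtain, for $t\ge1$,
$$
\|\Pi P^t\|\le\ell\sqrt\eta+O\Bigl(\frac{\ell^2\eta^{-2}+\eta^{-4}}{t}\Bigr),
$$
with an absolute implied constant.

Take $\eta=(40\ell^3)^{-2}$. The first term is $1/(40\ell^2)$. The second is $O(\ell^{24}/t)$, which is at most $1/(40\ell^2)$ once $t$ exceeds a suitable constant multiple of $\ell^{26}$. ∎
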